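\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title[Optimal zeroth-order complexity via ground states]{Optimal Complexity Guarantees for Zeroth-order Methods via Ground-state Regularization: Replacing Dimension by Geometry under Decision-dependence}
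\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study zeroth-order minimization of a nonsmooth convex expectation over a convex body $X\subset\R^n$ when the sampled objective is Lipschitz only in mean square. Wang, Chakraborty and Shanbhag used this model to unify standard and decision-dependent stochastic optimization. They obtained $\mathcal O(n\varepsilon^{-2})$ iterations and $\mathcal O(n^2\varepsilon^{-2})$ function evaluations on sets of unit diameter. We identify the quantities that replace $n$ and $n^2$ on an arbitrary body. For small $\varepsilon$, the optimal number of iterations, each using one sample, is of order $w(X)^2\varepsilon^{-2}$, where $w(X)$ is the Gaussian width. The optimal number of evaluations is $\lambda(X)\varepsilon^{-2}$ up to powers of $\log n$, where $\lambda(X)$ is the first Dirichlet eigenvalue of the polar body, maximized over the center of polarity. When increments have fourth moments, a single scheme attains both upper bounds with no logarithmic factor. Its regularizer and its sampling directions come from the ground state of a Schr\"odinger operator. If, in addition, $X$ is unconditional or has an irreducible symmetry group, we obtain the whole trade-off between samples and evaluations up to universal constants. All lower bounds hold against fully adaptive schemes. We also prove high probability guarantees that require only second moments.
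\end{abstract}

\maketitle

\section{Introduction}
Let $X\subset\R^n$ be a convex body of diameter $D$. We are concerned with the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad f(x)\triangleq\E[F(x,\bxi)],
\end{equation}
where $f$ is convex and only values of $F$ can be observed. An iteration draws one realization $\xi$ and evaluates $F(\cdot,\xi)$ at several points. Wang, Chakraborty and Shanbhag~\cite{WCS} analyzed \eqref{prob} under the mean-square Lipschitz condition
\begin{equation}\label{eq:ms}
\E|F(x,\bxi)-F(y,\bxi)|^2\le L^2|x-y|^2 .
\end{equation}
Their exponentially-shifted Gaussian smoothing ({\bf esGs}) scheme spends $2n$ evaluations per iteration. It reaches accuracy $\varepsilon$ after $\mathcal O(nD^2L^2\varepsilon^{-2})$ iterations and $\mathcal O(n^2D^2L^2\varepsilon^{-2})$ evaluations. This paper determines how far these two counts can be lowered. We first review the relevant upper and lower bounds and isolate a challenge on each side.

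\subsection{Gradient estimation and the feasible set}
The Gaussian smoothing method of Nesterov and Spokoiny~\cite{NS} uses $\mathcal O(n^2\varepsilon^{-2})$ evaluations on nonsmooth problems. When each path $F(\cdot,\xi)$ is Lipschitz, order $n\varepsilon^{-2}$ is attainable and optimal on the Euclidean ball~\cite{DJWW,Sh17}, and there are refinements for $\ell_p$ geometries~\cite{ACPT}. These bounds do not extend to \eqref{eq:ms}. For example, $F(x,\bxi)=\ip{\bxi}{x}$ with standard normal $\bxi$ satisfies \eqref{eq:ms} with $L=1$, although its paths have slope about $\sqrt n$.

The role of the feasible set has been examined for first-order oracles in~\cite{CLD} and for noiseless function values in~\cite{Dorn}. The work closest to ours treats linear objectives. There, the best fixed sampling design is described by a Gaussian width~\cite{KJKJ,MXJ}, and adaptive designs can do substantially better~\cite{MXJ}. These results do not cover nonsmooth convex objectives, and lower bounds for fixed designs do not constrain adaptive ones.

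\begin{tcolorbox}
{\bf Challenge I.} The guarantees available under \eqref{eq:ms} see only the dimension and the diameter of $X$. \emph{For an arbitrary convex body, how should the regularizer and the sampling directions be chosen? Can one scheme minimize both iterations and evaluations?}
\end{tcolorbox}

\subsection{Decision-dependent stochastic optimization}
In performative prediction~\cite{PZMH}, the data follow a law $\mathcal D(x)$ that reacts to the decision. With independent samples at different decisions one is led to one-point feedback; see~\cite{Cubic} for the convex case and~\cite{LWYL} for the nonconvex case. The proposal of~\cite{WCS} is to couple the laws through a random field $(\bxi_x)_{x\in\R^n}$ with $\bxi_x\sim\mathcal D(x)$. For a loss $\hat F$, this gives \eqref{prob} with $F(x,\bxi)=\hat F(x,\bxi_x)$. Condition \eqref{eq:ms} is natural here, because Wasserstein sensitivity of $\mathcal D$ controls increments only on average.

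Lower bounds of order $n^2\varepsilon^{-2}$ on particular sets are familiar from one-point feedback~\cite{DHK,Sh13}. We know of none that tracks the shape of a general feasible set under \eqref{eq:ms}.

\begin{tcolorbox}
{\bf Challenge II.} \emph{Which invariants of $X$ determine the number of samples and of evaluations that every adaptive scheme needs in the random-field model?}
\end{tcolorbox}

\subsection{Contributions}
Write $h_X(y)=\max_{x\in X}\ip xy$, let $Z\sim\cN(0,I)$, and let $\lambda_1(\Omega)$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. Our answers are expressed through
\begin{equation}\label{eq:inv}
w(X)\triangleq\E h_X(Z),\qquad \lambda(X)\triangleq\sup_{x\in X}\lambda_1\big((X-x)^\circ\big),
\end{equation}
where $(X-x)^\circ=\{y:h_{X-x}(y)\le1\}$. If $X=-X$, then $\lambda(X)\asymp\lambda_1(X^\circ)$.

\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt,itemsep=4pt]
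\item {\bf A ground-state scheme for every convex body.} Suppose that the increments of $F$ also have fourth moments. With $K$ iterations of $m+1$ evaluations each, and $K$ above a polynomial threshold, our scheme has expected error at most
\begin{equation}\label{eq:rate}
\frac{CL}{\sqrt K}\Big(w(X)+\sqrt{\lambda(X)/m}\Big),
\end{equation}
where $C$ is universal (Proposition~\ref{prop:upper}).

\item {\bf Lower bounds for adaptive schemes.} The first term of \eqref{eq:rate} is optimal up to a universal constant for every $X$. So is the second when $X$ is unconditional or has an irreducible symmetry group. For every other body, the second term is optimal within a factor $\mathcal O(\log^{3/2}n)$ (Theorem~\ref{thm:main}).

\item {\bf Optimal iteration and oracle complexities.} It follows that $w(X)^2$ governs iterations and $\lambda(X)$ governs evaluations. Both are attained with about $\lambda(X)/w(X)^2$ evaluations per iteration. As Table~\ref{tab} shows, {\bf esGs} is optimal on the Euclidean ball and the cube. On other bodies its guarantees can be improved by factors as large as $n$ and $n^2$.

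\item {\bf High probability guarantees from second moments.} Under \eqref{eq:ms} alone, and for every $K$, a second scheme attains \eqref{eq:rate} with $\lambda(X)\log n$ in place of $\lambda(X)$. Its dependence on the confidence level is sub-Gaussian (Proposition~\ref{prop:hp}).
\end{enumerate}

\begin{table}[htb]
\centering\small
\caption{Complexities in units of $L^2\varepsilon^{-2}$. In every row but the first, the last two columns are optimal up to constants in the setting of Corollary~\ref{cor:main}.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{{\bf esGs}~\cite{WCS}}&\multicolumn{2}{c}{This work}\\
Feasible set&Iterations&Evaluations&Iterations&Evaluations\\ \hline
Any convex body&$nD^2$&$n^2D^2$&$w(X)^2$&$\lambda(X)$\\
$\ell_q$ ball, $2\le q\le\infty$&$n^{2-2/q}$&$n^{3-2/q}$&$n^{2-2/q}$&$n^{3-2/q}$\\
$\ell_q$ ball, fixed $1<q<2$&$n$&$n^2$&$n^{2-2/q}$&$n^{3-2/q}$\\
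$\ell_1$ ball, probability simplex&$n$&$n^2$&$\log n$&$n$\\
Nuclear-norm ball, $n=d^2$&$n$&$n^2$&$n^{1/2}$&$n^{3/2}$\\
Ellipsoid, semi-axes $a_1\ge\dots\ge a_n$&$na_1^2$&$n^2a_1^2$&$\sum_ia_i^2$&$(\sum_ia_i)^2$\\ \hline
\end{tabular}
\end{table}

Our results count samples and evaluations. We make no claim about the arithmetic cost of the schemes.

Section~\ref{sec:geo} fixes the model and relates $\lambda(X)$ to Fisher information. Section~\ref{sec:tools} constructs the estimator and the regularizer. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}.

\medskip\noindent\emph{Notation.} Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $|v|_A^2=v^\top Av$. A convex body is compact and convex with nonempty interior. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We abbreviate $w=w(X)$ and $\lambda=\lambda(X)$. The point $x^*$ minimizes \eqref{prob}, $f^*=f(x^*)$, and $\clip(a)$ is the projection of $a\in\R$ onto $[-1,1]$.

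\section{The oracle model and the geometry of the feasible set}\label{sec:geo}
This section states the assumptions, gives a variational formula for $\lambda$, and evaluates that formula on examples.

\subsection{Assumptions and schemes}
\begin{assumption}\label{as:2}
$F$ is jointly measurable, $F(x,\bxi)$ is integrable for each $x$, $f$ is convex on $\R^n$, and \eqref{eq:ms} holds for all $x,y\in\R^n$.
\end{assumption}

This covers all three convex regimes of~\cite{WCS}: the decision-independent regime (Assumption~2.2 there), known densities after reweighting (Proposition~3.1 there), and unknown densities (Assumption~3.2 there). The paths of $F$ need not be convex or continuous. To remove a logarithm we use one further condition.

\begin{assumption}\label{as:4}
For some $\kappa\ge2$ and all $x,y\in\R^n$, $\ \E|F(x,\bxi)-F(y,\bxi)|^4\le\kappa^4L^4|x-y|^4$.
\end{assumption}

\begin{definition}
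A $(K,m)$-scheme has access to independent copies $\bxi_1,\dots,\bxi_K$ of $\bxi$. It evaluates each $F(\cdot,\bxi_k)$ at no more than $m+1$ points and returns $\hat x\in X$. Queries may be randomized, adaptive, and made in any order. We write $\cR_2(K,m)$ for the infimum over such schemes of the worst-case value of $\E f(\hat x)-f^*$ under Assumption~\ref{as:2}. We write $\cR_4(K,m)$ when Assumption~\ref{as:4} is also imposed.
\end{definition}

\subsection{Fisher information and the eigenvalue}
If $Y$ has density $\rho$ with $\sqrt\rho\in H^1(\R^n)$, set
\[
S_Y=-\nabla\log\rho(Y),\qquad J(Y)=\E[S_YS_Y^\top],\qquad \cI(Y)=\cI(\rho)=\tr J(Y)=4\int|\nabla\sqrt\rho|^2 .
\]
Otherwise set $\cI(Y)=\infty$. We use the following standard facts. The functional $\cI$ is convex in $\rho$, and $\cI(tY+v)=t^{-2}\cI(Y)$. The Cram\'er--Rao inequality states that $\operatorname{Cov}(Y)^{-1}\preceq J(Y)$. For bounded Lipschitz $\varphi$ we have $\E[S_Y\varphi(Y)]=\E\nabla\varphi(Y)$. Conversely, for a square-integrable $S$ defined on the same space as $W$,
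\begin{equation}\label{eq:score}
\E[S\varphi(W)]=\E\nabla\varphi(W)\ \text{ for all }\varphi\in C_c^\infty\quad\Longrightarrow\quad\cI(W)\le\E|S|^2,
\end{equation}
because then $S_W=\E[S\mid W]$.

For a closed convex set $\Omega$, Rayleigh's principle reads $4\lambda_1(\Omega)=\inf\{\cI(Y):Y\in\Omega\text{ a.s.}\}$. We take this as the definition when $\Omega$ is unbounded. By a cutoff, it suffices to consider bounded $Y$. Finally, define
\begin{equation}\label{eq:p}
p=p(X)\triangleq\inf\{\E h_X(Y)+\cI(Y):\ \E Y=0\}.
\end{equation}
Both terms in \eqref{eq:p} are nonnegative and are unchanged when $X$ is translated.

\begin{lemma}\label{lem:geo}
The following hold for every convex body $X$.
\begin{enumerate}[label=(\alph*)]
\item There is $x_0\in X$ such that $\E h_{X-x_0}(Y)+\cI(Y)\ge p$ for every integrable $Y$.
\item $cD\le w\le Cp^{3/2}$ and $p^3\le Cnw^2$.
\item $c\lambda\le p^3\le27\lambda$. If $X=-X$, then $\lambda\asymp\lambda_1(X^\circ)$.
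\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P(\theta)$ be the infimum in \eqref{eq:p} under the constraint $\E Y=\theta$. Mixing densities shows that $P$ is convex, and $h_X\le P\le p+h_X$. Take $x_0\in\partial P(0)$. Then $\ip{x_0}\theta\le P(\theta)-p\le h_X(\theta)$ for every $\theta$. The first inequality is the assertion, and the two together give $x_0\in X$.

(b) Comparison with a diameter of $X$ gives $w\ge D/\sqrt{2\pi}$. The choice $Y=tZ$ gives $p\le tw+n/t^2$, so $p^3\le Cnw^2$. For the remaining bound we use a heat-flow argument like that of~\cite[Theorem~1.3]{Biz}. Assume $0\in X$, and fix a centered $Y$ with density $\rho$ and $\E h_X(Y)+\cI(Y)\le2p$. Put $h_r(y)=\E h_X(y+\sqrt rZ)$, so that $|\nabla h_r|\le D$. Then
\[
\tfrac{d}{dr}\E h_r(Y)=\tfrac12\E\Delta h_r(Y)=\tfrac12\E\ip{\nabla h_r(Y)}{S_Y}\le\tfrac12D\sqrt{2p}.
\]
By Jensen's inequality, $\sqrt r\,w\le\E h_r(Y)\le2p+\frac r2D\sqrt{2p}$. Optimizing over $r$ gives $w^2\le CDp^{3/2}\le Cwp^{3/2}$.

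(c) If a bounded $Y'$ takes values in $(X-x_0)^\circ$, then (a) applied to $tY'$ gives $p\le t+\cI(Y')/t^2$. Optimizing yields $p^3\le27\lambda_1((X-x_0)^\circ)\le27\lambda$.

For the converse, fix $x\in X$ and take $Y$ as in (b). The function $h_{X-x}$ is nonnegative and $D$-Lipschitz, and $\E h_{X-x}(Y)\le2p$. Let $\chi$ equal $1$ on $[0,4p]$, vanish on $[5p,\infty)$, and be affine in between. The function $u=\chi(h_{X-x})\sqrt\rho$ vanishes outside $5p(X-x)^\circ$. It satisfies $\int u^2\ge\frac12$ and $\int|\nabla u|^2\le p+2D^2/p^2$. Hence $\lambda_1((X-x)^\circ)\le50p^3+100D^2$, which is at most $Cp^3$ by (b). When $X=-X$, the function $P$ is even and we may take $x_0=0$.
\end{proof}

\subsection{Examples}
We call $X$ \emph{unconditional} if some translate of $X$ is invariant under all sign changes in some orthonormal basis. We call $X$ \emph{irreducible} if some translate is invariant under a subgroup of $O(n)$ that has no nontrivial invariant subspace.

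\begin{proposition}\label{prop:unc}
If $X$ contains a rectangular box with half-sides $a_1,\dots,a_k$, then $p\ge c\sum_ia_i^{2/3}$. If $X$ is invariant under coordinate sign changes, then
\[
\lambda\asymp M^3,\qquad\text{where }M\triangleq\max_{x\in X}\sum_i|x_i|^{2/3}.
\]
\end{proposition}

\begin{proof}
Use coordinates aligned with the box. Let $Y$ be centered and put $\mu_i=\E|Y_i|$. Testing the score against $\clip(y_i/2\mu_i)$ gives $J_{ii}^{1/2}\ge\mathbb P(|Y_i|<2\mu_i)/(2\mu_i)\ge1/(4\mu_i)$. Therefore
\[
\E h_X(Y)+\cI(Y)\ge\sum_i\Big(a_i\mu_i+\frac1{16\mu_i^2}\Big)\ge c\sum_ia_i^{2/3}.
\]
In the unconditional case this gives $p\ge cM$. Let $a\ge0$ attain $M$. All $a_i$ are positive, since $X$ has interior and $t^{2/3}$ has infinite slope at $0$. First-order optimality gives $\sum_i|x_i|a_i^{-1/3}\le M$ for every $x\in X$. Let $U_i$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. For $Y_i=a_i^{-1/3}U_i$ we have $h_X(Y)\le M$ and $\cI(Y)=\pi^2M$. Thus $p\le(1+\pi^2)M$.
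\end{proof}

\begin{remark}
H\"older's inequality now gives the values of $\lambda$ in Table~\ref{tab} for $\ell_q$ balls and ellipsoids. The other two bodies are irreducible. The probability simplex, viewed in its affine hull, contains a cube of dimension $\lfloor(n+1)/2\rfloor$ and side of order $1/n$, so $\lambda\ge cn$. Projecting $(U_1,\dots,U_{n+1})$ onto $\{\sum_i y_i=0\}$ gives $h_X(Y)\le2$ and $\cI(Y)\le\pi^2n$, so $\lambda\le Cn$ after rescaling $Y$. The nuclear-norm ball in $\R^{d\times d}$ has $\lambda\le Cnw^2\le Cd^3$. Its polar lies in a Euclidean ball of radius $\sqrt d$, so $\lambda\ge cn^2/d=cd^3$. The Gaussian widths in the table are classical.
\end{remark}

\section{Anisotropic Gaussian smoothing and ground states}\label{sec:tools}
We now build the two components of the scheme. In all proofs of this section and the next we normalize $L=1$.

\subsection{Moment bounds for the gradient estimator}
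Fix $x\in\R^n$, $\eta>0$, and $A\succ0$ with $\tr A=1$. Draw $u_1,\dots,u_m\sim\cN(0,A)$ independently of each other and of $\bxi$. We use the averaged estimator of~\cite{NS},
\begin{equation}\label{eq:g}
g=\frac1m\sum_{j=1}^m\frac{F(x+\eta u_j,\bxi)-F(x,\bxi)}{\eta}\,A^{-1}u_j .
\end{equation}
It splits as $g=G+\zeta$, where $G=\E[g\mid\bxi]$.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{as:2} hold with $L=1$.
\begin{enumerate}[label=(\alph*)]
\item $\ip{\E g}{x-x^*}\ge f(x)-f^*-\eta$.
\item $\E GG^\top\preceq I$, $\ \E\zeta\zeta^\top\preceq\frac3mA^{-1}$, and $\E gg^\top\preceq I+\frac3mA^{-1}$.
\item Under Assumption~\ref{as:4}, $\E|G|^4\le n^2\kappa^4$ and $\E|\zeta|_A^4\le Cn^2\kappa^4/m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\sim\cN(0,A)$ and $\bar F(y,\xi)=\E_uF(y+\eta u,\xi)$. By Fubini's theorem, almost every path of $F$ is integrable against every Gaussian weight. Hence $\bar F(\cdot,\bxi)$ is almost surely smooth and $G=\nabla\bar F(x,\bxi)$.

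(a) The function $\bar f=\E\bar F(\cdot,\bxi)$ is convex, satisfies $f\le\bar f\le f+\eta$, and has gradient $\E g$ at $x$.

(b) By Minkowski's inequality, $\bar F$ inherits the increment bounds of $F$. Fatou's lemma then gives $\E\ip Gv^2\le|v|^2$. Given $\bxi$, the summands of \eqref{eq:g} are independent. So \eqref{eq:ms} and the Gaussian fourth-moment formula yield
\[
m\,\E\ip\zeta v^2\le\E\big[|u|^2\ip{A^{-1}u}v^2\big]=|v|_{A^{-1}}^2+2|v|^2\le3|v|_{A^{-1}}^2 .
\]
The third claim follows from $\E G\zeta^\top=0$.

(c) The same argument gives $\E G_i^4\le\kappa^4$, so $\E|G|^4\le n^2\kappa^4$. For independent identically distributed centered vectors $\zeta_j$ in a Hilbert space, expanding the fourth power gives $\E\|\sum_{j\le m}\zeta_j\|^4\le3m^2\E\|\zeta_1\|^4$. Applying this conditionally on $\bxi$, we get $m^2\E|\zeta|_A^4\le C\kappa^4\E[|u|^4|u|_{A^{-1}}^4]\le Cn^2\kappa^4$.
\end{proof}

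\subsection{The ground-state regularizer}\label{sec:gs}
Translate $X$ so that its centroid is the origin. Then $-X\subset nX$. For parameters $s\ge0$ and $\beta>0$, define
\begin{equation}\label{eq:e}
V(y)=2\,\E h_X(y+sZ),\qquad \cE_x(\rho)=\int\big(V(y)-\ip xy\big)\rho(y)\,dy+\beta\cI(\rho),\qquad e(x)=\inf_\rho\cE_x(\rho),
\end{equation}
where $\rho$ ranges over probability densities. For $x\in X$, Jensen's inequality gives
\begin{equation}\label{eq:coer}
V(y)-\ip xy\ge h_X(y)\ge0 .
\end{equation}
The number $e(x)$ is the lowest eigenvalue of $-4\beta\Delta+V-\ip x\cdot$. For $x$ in a neighborhood of $X$, the potential of this operator is convex and Lipschitz and grows linearly.

We use three classical facts about such operators.
\begin{enumerate}[label=(G\arabic*)]
\item The lowest eigenvalue is simple and isolated~\cite[Chapter~XIII]{RS}. The minimizer $\rho_x$ in \eqref{eq:e} is the squared ground state, and it is log-concave~\cite[Section~6]{BL}.
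\item The function $e$ is differentiable and $\nabla e(x)=-b(x)$, where $b(x)$ is the mean of $\rho_x$. This is first-order perturbation theory~\cite[Chapter~XII]{RS}.
\item If $\varphi$ is Lipschitz and compactly supported with $\int\varphi^2\rho_x=1$, then
\[
\cE_x(\varphi^2\rho_x)=e(x)+4\beta\int|\nabla\varphi|^2\rho_x .
\]
This follows by testing the eigenvalue equation against $\varphi^2\sqrt{\rho_x}$.
\end{enumerate}

Let $\Gamma(x)$ be the covariance matrix of $\rho_x$, and put $T(x)=\tr\Gamma(x)^{-1}$. Insert the law of $\beta^{1/3}Y$, with $Y$ centered, into \eqref{eq:e}. Together with \eqref{eq:coer} and the Cram\'er--Rao inequality, this gives
\begin{equation}\label{eq:ebound}
0\le\beta T(x)\le e(x)\le\bar e\triangleq2sw+2\beta^{1/3}p\qquad(x\in X).
\end{equation}
Our regularizer is the convex function $-e$. Its conjugate is $\Phi(\theta)=\max_{x\in X}\{\ip\theta x+e(x)\}$. The next lemma bounds the curvature of $\Phi$ in two ways, one suited to $G$ and the other to $\zeta$.

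\begin{lemma}\label{lem:step}
Let $s>0$, let $x$ attain $\Phi(\theta)$, and write $\Gamma=\Gamma(x)$ and $R(v)=\Phi(\theta+v)-\Phi(\theta)-\ip xv$. There is a matrix $H\succeq0$ with $\tr H\le2w/s$ such that, for all $v\in\R^n$,
\begin{align}
R(v)&\le v^\top Hv+CD|v|^4/s^3,\label{eq:R1}\\
R(v)&\le2\beta|\Gamma^{-1}v|^2+Cn\bar e\,|v|_{\Gamma^{-1}}^4 .\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_x$ and $b=b(x)$. By (G2), optimality of $x$ means that $\ip{\theta-b}{x'-x}\le0$ for all $x'\in X$. Let $\rho'$ be any density with mean $b+v$. Then $e(x')\le\cE_x(\rho')-\ip{x'-x}{b+v}$, and so
\[
\ip{\theta+v}{x'}+e(x')\le\ip{\theta+v}x+\ip{\theta-b}{x'-x}+\cE_x(\rho').
\]
Maximizing over $x'$ yields
\begin{equation}\label{eq:trial}
0\le R(v)\le\cE_x(\rho')-e(x).
\end{equation}
We move the mean of $\rho$ in two different ways.

\emph{Translation.} Apply \eqref{eq:trial} to the translates of $\rho$ by $v$ and by $-v$, and add the results:
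\[
R(v)\le\int\big(V(y+v)+V(y-v)-2V(y)\big)\rho(y)\,dy .
\]
Since $\nabla h_X\in X$ almost everywhere, Gaussian integration by parts gives
\[
\Delta V(y)=\tfrac2s\,\E\ip{\nabla h_X(y+sZ)}Z\le2w/s,\qquad|\partial_v^4V(y)|\le CD|v|^4/s^3 .
\]
Taylor's formula proves \eqref{eq:R1} with $H=\int\nabla^2V\,\rho$.

\emph{Exponential tilting.} Let $Y\sim\rho$, and let $\Lambda$ be the logarithmic Laplace transform of the isotropic log-concave vector $\Gamma^{-1/2}(Y-b)$. Its one-dimensional marginals have exponential tails with universal constants~\cite[Chapter~2]{BGVV}. So the third derivative of $\Lambda$ has operator norm at most $C$ on a ball of radius $c$ about the origin. On that ball, $|\nabla\Lambda(\alpha)-\alpha|\le C|\alpha|^2$.

Put $\tilde v=\Gamma^{-1/2}v$, and suppose first that $|\tilde v|\le c_1$ for a small universal constant $c_1$. The map $\alpha\mapsto\tilde v+\alpha-\nabla\Lambda(\alpha)$ sends the ball of radius $2|\tilde v|$ into itself. Its fixed point satisfies $\nabla\Lambda(\alpha)=\tilde v$ and $|\alpha-\tilde v|\le C|\tilde v|^2$. With $a=\Gamma^{-1/2}\alpha$, the density $\rho'\propto e^{\ip ay}\rho$ has mean $b+v$. Apply (G3) to cutoffs of $\varphi\propto e^{\ip ay/2}$ and pass to the limit. This gives $\cE_x(\rho')\le e(x)+\beta|a|^2$. Therefore
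\[
R(v)\le\beta|a|^2\le2\beta|\Gamma^{-1}v|^2+2\beta T(x)|\alpha-\tilde v|^2\le2\beta|\Gamma^{-1}v|^2+C\bar e|\tilde v|^4 .
\]

Suppose next that $|\tilde v|>c_1$. For $d\in X-X$ we have $|\ip dy|\le h_X(y)+h_X(-y)\le(n+1)h_X(y)$. By \eqref{eq:coer}, $\E|\ip dY|\le(n+1)\bar e$. First and second moments of log-concave variables are comparable, so $|d|_\Gamma\le Cn\bar e$. Hence
\[
R(v)\le\max_{x'\in X}\ip{x'-x}v\le Cn\bar e|\tilde v|\le Cn\bar e|\tilde v|^4 .\qedhere
\]
\end{proof}

\section{Nonsmooth convex optimization on an arbitrary convex body}\label{sec:upper}
Both schemes of this section return $\bar x_K=\frac1K\sum_{k=1}^Kx_k$. Write $\E_k$ for expectation given everything that precedes iteration $k$. By convexity and Lemma~\ref{lem:est}(a), when $L=1$,
\begin{equation}\label{eq:otb}
f(\bar x_K)-f^*\le\eta+\frac1K\sum_{k=1}^K\ip{\E_kg_k}{x_k-x^*}.
\end{equation}

\subsection{The ground-state scheme}
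In \eqref{eq:e}, choose
\[
s=\sqrt K,\qquad\beta=KB/m,\qquad\text{where }B\triangleq\sqrt K\big(w+\sqrt{\lambda/m}\big).
\]
Starting from $\theta_1=0$, the scheme sets
\begin{equation}\label{alg}
x_k\in\operatorname*{argmax}_{x\in X}\{\ip{\theta_k}x+e(x)\},\qquad A_k=\frac{\Gamma(x_k)^{-1}}{T(x_k)},\qquad\theta_{k+1}=\theta_k-\frac{g_k}L .
\end{equation}
Here $g_k$ is the estimator \eqref{eq:g} at $x_k$, with covariance $A_k$ and sample $\bxi_k$. Thus the scheme probes most strongly in the directions in which the current ground state is narrow. It does not need to know $\kappa$.

\begin{proposition}[{\bf Rate of the ground-state scheme}]\label{prop:upper}
Under Assumptions~\ref{as:2} and~\ref{as:4}, for all $K,m\ge1$ and $\eta>0$, scheme \eqref{alg} satisfies
\[
\E f(\bar x_K)-f^*\le\frac{CL}{\sqrt K}\Big(w+\sqrt{\frac\lambda m}\Big)\Big(1+\frac{n^3\kappa^4}K\Big)+L\eta .
\]
\end{proposition}

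\begin{proof}
Since $p^3\le27\lambda$ and $K\lambda/m\le B^2$, we have $\beta^{1/3}p\le3B$. Write $\Gamma_k=\Gamma(x_k)$ and $T_k=T(x_k)$. Then \eqref{eq:ebound} gives
\[
\bar e\le8B,\qquad\beta T_k\le8B,\qquad T_k\le8m/K .
\]
Let $R_k$ be the remainder of Lemma~\ref{lem:step} at $(\theta_k,x_k)$. We have $\Phi(0)\le\bar e$ and $\Phi(\theta_{K+1})\ge\ip{\theta_{K+1}}{x^*}$. Telescoping $\Phi(\theta_k)$ therefore yields
\begin{equation}\label{eq:tele}
\sum_k\ip{g_k}{x_k-x^*}\le8B+\sum_kR_k(-g_k).
\end{equation}
By convexity, $2R_k(-g_k)\le R_k(-2G_k)+R_k(-2\zeta_k)$. For the first term, \eqref{eq:R1}, Lemma~\ref{lem:est} and $D\le Cw$ give
\[
\E_kR_k(-2G_k)\le\frac{8w}{\sqrt K}+\frac{CDn^2\kappa^4}{K^{3/2}}\le\frac{CB}K\Big(1+\frac{n^2\kappa^4}K\Big).
\]
For the second term, the choice of $A_k$ and Lemma~\ref{lem:est} give
\[
\E_k|\Gamma_k^{-1}\zeta_k|^2\le\frac3m\tr(\Gamma_k^{-2}A_k^{-1})=\frac{3T_k^2}m,\qquad
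\E_k|\zeta_k|_{\Gamma_k^{-1}}^4=T_k^2\,\E_k|\zeta_k|_{A_k}^4\le\frac{Cn^2\kappa^4}{K^2}.
\]
Since $\beta T_k^2/m\le64B/K$, inequality \eqref{eq:R2} shows that $\E_kR_k(-2\zeta_k)\le(CB/K)(1+n^3\kappa^4/K)$. Take expectations in \eqref{eq:tele} and apply \eqref{eq:otb}.
\end{proof}

\begin{remark}
Several ingredients of \eqref{alg} have precedents. Sampling directions are tied to the regularizer in~\cite{AHR}, and to a Hessian in~\cite{Yu}. Gaussian smoothing of $h_X$ is taken from~\cite{ALST}. Tilts of log-concave measures underlie stochastic localization~\cite{El} and the entropic barrier~\cite{BE}. On the simplex, the absence of $\log n$ in $\lambda$ parallels the minimax bandit rate of~\cite{AB}. We are not aware of an earlier use of a ground-state energy as the regularizer. Dirichlet eigenvalues of high-dimensional bodies do appear in reverse isoperimetry~\cite{Naor,CS} and in vector balancing~\cite{Er}.
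\end{remark}

\subsection{High probability guarantees under second moments}
We now drop Assumption~\ref{as:4} and keep the sampling covariance fixed. Two published results are needed.

The first is a comparison theorem of Bizeul and Klartag~\cite{BK}, in the sharp form stated in~\cite[Theorem~1.2]{Biz}. If $Y$ is isotropic and log-concave in $\R^n$, and $h\ge0$ is convex and positively homogeneous, then
\begin{equation}\label{eq:BK}
\E h(Z)\le C\sqrt{\log n}\ \E h(Y).
\end{equation}
The second is Talagrand's majorizing measure theorem~\cite{Tal}. For $\Sigma\succ0$, there are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $X$ with $|\mathcal A_j|\le2^{2^j}$ and
\begin{equation}\label{eq:MM}
\sup_{x\in X}\sum_{j\ge0}2^{j/2}\delta(\mathcal A_j(x))\le Cw(\Sigma^{1/2}X).
\end{equation}
Here $\mathcal A_j(x)$ is the cell containing $x$, and $\delta$ denotes diameter in the norm $|\cdot|_\Sigma$.

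\begin{lemma}\label{lem:design}
Let $\bar\lambda=\min\{\lambda\log n,\,nw^2\}$. There is $A\succeq I/(2n)$ with $\tr A=1$ and $w(A^{-1/2}X)^2\le C\bar\lambda$.
\end{lemma}

\begin{proof}
Take $s=0$ and $\beta=1$ in \eqref{eq:e}. Let $x$ maximize $e$ on $X$, let $Y\sim\rho_x$, and write $b,\Gamma,T$ for its parameters. Optimality gives $h_{X-x}(-b)=0$, so
\[
\E h_{X-x}(Y-b)\le\E h_{X-x}(Y)\le e(x)\le2p .
\]
By \eqref{eq:BK}, $w(\Gamma^{1/2}X)\le Cp\sqrt{\log n}$. Since $T\le2p$, the matrix $A_0=\Gamma^{-1}/T$ satisfies $w(A_0^{-1/2}X)^2\le C\lambda\log n$. Put $A=\frac12(A_0+I/n)$. Then $A^{-1}\preceq2A_0^{-1}$ and $A^{-1}\preceq2nI$. The claim follows because the mean of a convex function under $\cN(0,\Sigma)$ is monotone in $\Sigma$.
\end{proof}

The next scheme combines chained exponential weights~\cite{GG} with truncation in the manner of Catoni~\cite{Cat}. Generic chaining was applied to heavy-tailed mean estimation in~\cite{BM}.

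\begin{proposition}[{\bf Concentration under second moments}]\label{prop:hp}
For all $K,m\ge1$, $\eta>0$ and $\alpha\in(0,\frac12]$, there is a $(K,m)$-scheme with the following property under Assumption~\ref{as:2}. With probability at least $1-\alpha$,
\[
f(\bar x_K)-f^*\le\frac{CL}{\sqrt K}\bigg(w+\sqrt{\frac{\bar\lambda}m}+D\sqrt{\Big(1+\frac nm\Big)\log\frac1\alpha}\bigg)+L\eta .
\]
For $\alpha=\frac12$, it also satisfies $\E f(\bar x_K)-f^*\le CL\big(w+\sqrt{\bar\lambda/m}\big)/\sqrt K+L\eta$.
\end{proposition}

\begin{proof}
Use \eqref{eq:g} with the matrix $A$ of Lemma~\ref{lem:design}, and put $\Sigma=I+\frac3mA^{-1}$. Then $\E_kg_kg_k^\top\preceq\Sigma$, and
\begin{equation}\label{eq:W}
W\triangleq w(\Sigma^{1/2}X)\le w+C\sqrt{\bar\lambda/m},\qquad\delta(X)\le D\sqrt{1+6n/m}.
\end{equation}

\emph{The scheme.} Let $j_0$ be the least integer with $2^{j_0}\ge\log(4/\alpha)$, and let $j_1=j_0+\lceil\log_2K\rceil$. Form a tree with root $X$ at level $j_0-1$ and with the cells of $\mathcal A_j$ at level $j$, for $j_0\le j\le j_1$. Each leaf $P$ holds a fixed point $y_P\in P$. Each internal node $P$ keeps positive weights on its children, initially equal and of total mass one. Its point $y_P$ is the weighted average of its children's points. Thus $y_P$ lies in the convex hull of $P$.

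At iteration $k$, the scheme takes $x_k$ to be the root's point and computes $g_k$. Then each node $P$ at level $j-1$ multiplies the weight of each child $P'$ by $\exp(-\clip a_{k,P'})$, where
\[
a_{k,P'}=\frac{2^{j/2}}{\sqrt K\,\delta(P)}\ip{g_k}{y_{P'}-y_P}.
\]
Nodes of diameter zero need no update and contribute nothing below.

\emph{One node.} We have $\E_ka_{k,P'}^2\le2^j/K$, and the weighted average of $a_{k,P'}$ over the children of $P$ is zero. For every real $a$,
\[
e^{\pm\clip a}\le1\pm a+a^2 .
\]
Hence the final total weight at $P$ has expectation at most $e^{2^j}$. Fix a child $P'$ and $t>0$. The initial weight of $P'$ is at least $e^{-2^j}$. So Markov's inequality gives, with probability at least $1-e^{-t}$,
\[
-\sum_k\clip a_{k,P'}\le2\cdot2^j+t .
\]
By the same elementary inequality, $\exp\sum_k(\clip a_{k,P'}-\E_ka_{k,P'})$ has expectation at most $e^{2^j}$. A second application of Markov's inequality shows that
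\begin{equation}\label{eq:node}
\mathbb P\Big(-\sum_k\E_ka_{k,P'}>3\cdot2^j+2t\Big)\le2e^{-t}.
\end{equation}

\emph{The path to $x^*$.} Let $P_j$ be the node at level $j$ that contains $x^*$. Apply \eqref{eq:node} to the pair $(P_{j-1},P_j)$ with $t=2^j$. The failure probabilities sum to at most $4e^{-2^{j_0}}\le\alpha$. Outside these events, for every $j$,
\[
\sum_k\ip{\E_kg_k}{y_{P_{j-1}}-y_{P_j}}\le5\sqrt K\,2^{j/2}\delta(P_{j-1}),
\]
where the points $y_P$ are those of iteration $k$. At the leaf, \eqref{eq:MM} gives $\ip{\E_kg_k}{y_{P_{j_1}}-x^*}\le\delta(P_{j_1})\le CW/\sqrt K$. Summing over levels and using \eqref{eq:MM} again,
\[
\sum_k\ip{\E_kg_k}{x_k-x^*}\le C\sqrt K\big(W+2^{j_0/2}\delta(X)\big).
\]
The first assertion follows from \eqref{eq:otb} and \eqref{eq:W}. For the second, integrate \eqref{eq:node} over $t$ and use $\delta(X)\le CW$.
\end{proof}

\begin{remark}
For $m=n$ and small $\eta$, the bound is $CL(w+D\sqrt{\log(1/\alpha)})/\sqrt K$, and $w\le D\sqrt n$. This may be compared with the rate $\mathcal O(n\log K/\sqrt K)$ of~\cite[Proposition~4.5]{WCS}, which requires sub-Gaussian increments.
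\end{remark}

\section{Lower bounds for adaptive schemes}\label{sec:lower}
We bound samples and evaluations separately and then combine the results. Every instance in this section is a deterministic convex function plus Gaussian linear noise. After scaling, it satisfies Assumptions~\ref{as:2} and~\ref{as:4} with $\kappa=2$.

\subsection{The number of samples}
\begin{proposition}\label{prop:lowK}
If $K\ge Cn^2$, then $\cR_4(K,m)\ge cLw/\sqrt K$ for every $m$.
\end{proposition}

\begin{proof}
Let $F(x,\bxi)=-\ip{\theta+\bxi}x$ with $\bxi\sim\cN(0,I)$. This instance is admissible with $L=2$ when $|\theta|\le1$. Draw $\theta\sim\cN(0,I/K)$ and reveal all $K$ vectors $\theta+\bxi_k$ to the scheme. The posterior mean $\hat\theta$ has law $\cN(0,I/(2K))$. The average error is therefore at least
\[
\E h_X(\theta)-\E h_X(\hat\theta)=(1-2^{-1/2})\,w/\sqrt K .
\]
The event $|\theta|>1$ contributes at most $D\,\E|\theta|^2=Dn/K\le w/(8\sqrt K)$. Hence some admissible $\theta$ has error at least $cw/\sqrt K$.
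\end{proof}

\subsection{The number of evaluations}
For a linear objective, an adaptive scheme may locate the relevant part of $X$ and ignore the rest. We prevent this by adding a known quadratic term. Fix $x_0\in X$, a subspace $E$, and a positive definite operator $Q$ on $E$. Let $z(x)$ be the orthogonal projection of $x-x_0$ onto $E$, and define
\[
\cG(x_0,E,Q)\triangleq\E\max_{x\in X}\Big\{\ip\omega{z(x)}-\tfrac12|Qz(x)|^2\Big\},\qquad\omega\sim\cN(0,Q).
\]

\begin{lemma}\label{lem:bayes}
Suppose that $\cG(x_0,E,Q)\ge\gamma>0$, $\ \|Q\|\le n/\gamma$, and $N\ge64n^4D^2/\gamma^3$. Then every scheme making at most $N$ evaluations has expected error at least $L\gamma^{3/2}/(12\sqrt N)$ on some admissible instance. This holds however the evaluations are distributed among samples.
\end{lemma}

\begin{proof}
Put $t=\sqrt{\gamma/N}$, so that $tn^2D/\gamma^2\le\frac18$. On $X$, the gradient of $\frac t2|Qz(x)|^2$ has norm at most $t\|Q\|^2D\le1$. This function therefore has a convex $1$-Lipschitz extension $q$ from $X$ to $\R^n$. For $\theta\in E$ and $\bxi$ standard normal on $E$, let
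\begin{equation}\label{eq:hard}
F_\theta(x,\bxi)=q(x)-\ip{\theta+\bxi}{z(x)},
\end{equation}
and let $f_\theta$ be its mean. The instance is admissible with $L=3$ when $|\theta|\le1$. Draw $\theta=t\omega$, which has covariance $\Sigma_0=t^2Q$. Then $\E\min_Xf_\theta=-t\cG\le-t\gamma$.

An evaluation on sample $k$ reveals one linear functional of $\theta+\bxi_k$. Orthonormalize it against the functionals already used on that sample. Unless it is redundant, the evaluation is equivalent to observing $\ip{\theta+\bxi_k}v$ for a unit vector $v$ determined by the past. Given $\theta$ and the past, this observation has law $\cN(\ip\theta v,1)$. The posterior is thus Gaussian with covariance $(\Sigma_0^{-1}+\Pi)^{-1}$, where $\Pi=\sum vv^\top$ is random and $\tr\Pi\le N$. Its mean $\hat\theta$ satisfies
\[
\E\hat\theta\hat\theta^\top=\Sigma_0-\E(\Sigma_0^{-1}+\Pi)^{-1}\preceq\Sigma_0(\E\Pi)\Sigma_0,
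\]
and so $\E|Q^{-1}\hat\theta|^2\le t^4N$. Consequently
\[
\E f_\theta(\hat x)=\E\Big[\tfrac t2|Qz(\hat x)|^2-\ip{\hat\theta}{z(\hat x)}\Big]\ge-\frac{\E|Q^{-1}\hat\theta|^2}{2t}\ge-\frac{t^3N}2=-\frac{t\gamma}2 .
\]
The average error is at least $t\gamma/2$. On the event $|\theta|>1$, the error is at most $2D|\theta|^2$. That event contributes at most $2Dt^2\tr Q\le2Dt^2n^2/\gamma\le t\gamma/4$. Hence some admissible $\theta$ has error at least $t\gamma/4$. Multiply $F_\theta$ by $L/3$ to finish.
\end{proof}

It remains to show that $\cG$ can be made nearly as large as $p$. The idea is as follows. If $\cG$ were small, a slightly corrected Gaussian could be added to a near-minimizer of \eqref{eq:p} at little cost. Doing so would lower the Fisher information by more than near-optimality allows.

\begin{lemma}\label{lem:dual}
Let $x_0$ be as in Lemma~\ref{lem:geo}(a), and let $Y$ be centered. Let $E$ be a $k$-dimensional invariant subspace of $J(Y)$. Denote by $J_E$ the restriction of $J(Y)$ to $E$, and put $\tau=\tr J_E$. Suppose that
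\[
J_E\preceq(2\tau/k)I_E,\qquad\E h_X(Y)+\cI(Y)\le p+\tau/4 .
\]
Then $\cG(x_0,E,\sigma^2I_E)\ge\tau/512$, where $\sigma^2=4k/\tau$.
\end{lemma}

\begin{proof}
Write $h=h_{X-x_0}$, and let $\omega\sim\cN(0,\sigma^2I_E)$ be independent of $Y$. Let $r(\omega)$ be the Euclidean projection of $\omega$ onto the convex set $\sigma^4z(X)$, and put $y(\omega)=\omega-r(\omega)$. The maximum in the definition of $\cG$ is attained at $z=r/\sigma^4$. The vector $y\in E$ is normal to $z(X)$ at that point, so $h(y)=\ip yr/\sigma^4$. It follows that
\begin{equation}\label{eq:moreau}
\cG=\E h(y)+\frac{\E|r|^2}{2\sigma^4},
\end{equation}
and both terms are nonnegative.

The Jacobian $P=\nabla r(\omega)$ exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I_E$. Gaussian integration by parts, the Cauchy--Schwarz inequality and \eqref{eq:moreau} give
\begin{equation}\label{eq:trP}
\E\tr P=\sigma^{-2}\E\ip\omega r\le\sigma\sqrt{2k\cG}=k\sqrt{8\cG/\tau}.
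\end{equation}

Now let $W=Y+y(\omega)$. Extend $P$ to a matrix $\tilde P$ on $\R^n$ that acts as the identity on $E^\perp$. For $\varphi\in C_c^\infty$, integration by parts in $\omega$ and in $Y$ gives, respectively,
\[
\E[\sigma^{-2}\omega\,\varphi(W)]=\E[(I-\tilde P)\nabla\varphi(W)],\qquad\E[\tilde PS_Y\,\varphi(W)]=\E[\tilde P\nabla\varphi(W)].
\]
So \eqref{eq:score} applies with $S=\sigma^{-2}\omega+\tilde PS_Y$. The cross term in $\E|S|^2$ vanishes, because $S_Y$ is centered and independent of $\omega$. Using \eqref{eq:trP}, we obtain
\[
\cI(W)\le\frac k{\sigma^2}+\E\tr(PJ_EP)+\cI(Y)-\tau\le\cI(Y)-\frac{3\tau}4+2\sqrt{8\tau\cG}.
\]
Also $\E h(W)\le\E h_X(Y)+\cG$, by subadditivity and \eqref{eq:moreau}. Lemma~\ref{lem:geo}(a) now gives
\[
p\le\E h(W)+\cI(W)\le p-\tau/2+\cG+2\sqrt{8\tau\cG}.
\]
This is impossible if $\cG<\tau/512$.
\end{proof}

Set $\ell=1$ if $X$ is unconditional or irreducible, and $\ell=\lceil\log_2(2n)\rceil$ otherwise.

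\begin{proposition}[{\bf Lower bound on evaluations}]\label{prop:lowN}
If $N\ge C\ell^3n^4D^2/\lambda$, then every scheme making at most $N$ evaluations has expected error at least $cL\sqrt{\lambda/(\ell^3N)}$ on some admissible instance.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:geo}(c), it suffices to verify the first two hypotheses of Lemma~\ref{lem:bayes} with some $\gamma\ge cp/\ell$.

\emph{General bodies.} Choose a centered $Y$ with $\E h_X(Y)+\cI(Y)\le p+p/(64\ell)$. Testing \eqref{eq:p} with $Y/2$ gives
\[
p\le\tfrac12\E h_X(Y)+4\cI(Y)\le\tfrac{65}{128}p+\tfrac72\cI(Y),
\]
so $\cI(Y)\ge p/8$. The eigenvalues of $J(Y)$ below $\cI(Y)/(2n)$ carry at most half of the trace. The others fall into $\ell$ classes, within each of which they differ by a factor of at most two. Let $E$ be spanned by the eigenvectors of the class with the largest sum $\tau$. Then $\tau\ge p/(16\ell)$, and Lemma~\ref{lem:dual} applies. Take $\gamma=\tau/512$, and note that $\|Q\|=4k/\tau\le n/\gamma$.

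\emph{Irreducible bodies.} Choose $Y$ as above and average its density over the closure of the symmetry group. This preserves the mean and $\E h_X(Y)$, and it does not increase $\cI(Y)$. The new matrix $J(Y)$ commutes with the group. Its eigenspaces are then invariant, so it is a multiple of the identity. Lemma~\ref{lem:dual} applies with $E=\R^n$ and $\tau=\cI(Y)\ge p/8$.

\emph{Unconditional bodies.} Take $x_0=0$, and let $a$ and $M$ be as in the proof of Proposition~\ref{prop:unc}. Let $E$ be spanned by the coordinates with $a_i^{2/3}\ge M/(2n)$. These carry at least half of $M$. Put $Q=\operatorname{diag}(a_i^{-2/3})$ on $E$, so that $\|Q\|\le2n/M$. The feasible choice $z_i=a_i\operatorname{sign}\omega_i$ gives $\cG\ge(\sqrt{2/\pi}-\frac12)M/2\ge M/8$. Take $\gamma=M/8$.
\end{proof}

\begin{remark}
The instance \eqref{eq:hard} has convex paths, so it lies in the decision-independent class of~\cite{WCS}. It is also a decision-dependent problem with the known loss $\hat F(x,\zeta)=q(x)+\zeta$ and the scalar Gaussian field $\zeta_x=-\ip{\theta+\bxi}{z(x)}$. The lower bounds therefore hold even when the loss is known and the data are observed. On the Euclidean ball and on the cube, the condition in Proposition~\ref{prop:lowN} reduces to $N\ge Cn^2$.
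\end{remark}

\subsection{The minimax rate}
\begin{theorem}[{\bf Minimax rate on every convex body}]\label{thm:main}
Let $X\subset\R^n$ be a convex body, let $m\ge1$, and let $K\ge\max\{C\ell^3n^4,\,n^3\kappa^4\}$. Then
\[
\frac{cL}{\sqrt K}\bigg(w(X)+\sqrt{\frac{\lambda(X)}{\ell^3m}}\bigg)\le\cR_4(K,m)\le\frac{CL}{\sqrt K}\bigg(w(X)+\sqrt{\frac{\lambda(X)}m}\bigg).
\]
In particular, the two sides agree up to universal constants when $X$ is unconditional or irreducible. The same bounds hold for $\cR_2(K,m)$ when $K\ge C\ell^3n^4$, provided that $\lambda(X)$ on the right is replaced by $\min\{\lambda(X)\log n,\,nw(X)^2\}$.
\end{theorem}

\begin{proof}
For the upper bounds, let $\eta\downarrow0$ in Propositions~\ref{prop:upper} and~\ref{prop:hp}. For the lower bound, average Propositions~\ref{prop:lowK} and~\ref{prop:lowN} with $N=(m+1)K\le2mK$. The condition on $N$ holds because $D^2\le C\lambda$. Finally, $\cR_2\ge\cR_4$.
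\end{proof}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:2} and~\ref{as:4}, let $K_\varepsilon$ and $N_\varepsilon$ be the least numbers of samples and of evaluations that guarantee expected error at most $\varepsilon$. For all sufficiently small $\varepsilon$,
\[
K_\varepsilon\asymp\frac{L^2w(X)^2}{\varepsilon^2},\qquad\frac{cL^2\lambda(X)}{\ell^3\varepsilon^2}\le N_\varepsilon\le\frac{CL^2\lambda(X)}{\varepsilon^2}.
\]
Scheme \eqref{alg} with $m=\lceil\lambda/w^2\rceil$ attains both upper bounds simultaneously. Under Assumption~\ref{as:2} alone, the displayed bounds hold with one extra factor $\log n$ in the upper bound on $N_\varepsilon$.
\end{corollary}

\begin{proof}
The lower bounds follow from Propositions~\ref{prop:lowK} and~\ref{prop:lowN}, since the minimax error is nonincreasing in the budget. With the stated $m$ and $\eta=\varepsilon/(2L)$, Proposition~\ref{prop:upper} needs $K=\mathcal O(L^2w^2\varepsilon^{-2})$. Moreover, $(m+1)w^2\le\lambda+2w^2\le C\lambda$ by Lemma~\ref{lem:geo}. Under second moments alone, use Proposition~\ref{prop:hp} with $m=\lceil\bar\lambda/w^2\rceil$.
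\end{proof}

\section{Concluding remarks}
Under the mean-square Lipschitz condition, the cost of convex zeroth-order optimization is set by two invariants of the feasible set. The Gaussian width gives the number of samples, and the Dirichlet eigenvalue of the polar body gives the number of evaluations. Both sides of the second statement rest on one variational problem. Its minimizers supply the regularizer and the sampling directions, while the Fisher matrix of a near-minimizer selects the hard instance.

Three questions are not settled here. The first is the correct power of $\log n$, if any, in the lower bound for bodies without symmetry. The second is whether second moments alone suffice for the upper bound $\mathcal O(L^2\lambda(X)\varepsilon^{-2})$. The third is whether that bound can be attained in polynomial time.

\end{document}
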